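\documentclass[11pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defs}{Definition}

\begin{document}

\title{A Short Proof of the Asynchronism Bound for Training-Based Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless channel of capacity $C$ and rates $0<R\le C$,
Chandar, Tchamkerten, and Wornell bounded the asynchronism exponent of
training-based schemes by $1-R/C$ times a channel constant, and sketched a
proof. We give a short, complete proof under their three conditions: a common
preamble, a sliding-window stopping rule, and limited help from the information
symbols after a missed preamble. One hypothesis testing inequality, summed over
starting times, replaces their analysis of conditional types.
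\end{abstract}

\section{Model and Review of Results}

The model is that of \cite{TCW}. Fix a discrete memoryless channel $Q$ with
finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, capacity $C>0$, and an idle
input $\star\in\mathcal{X}$. The distribution
$Q_\star\triangleq Q(\cdot|\star)$ is called noise. Logarithms are natural.

A code has $M\ge2$ codewords of length $N$. A message $m$ and a starting time
$\nu$ are drawn independently and uniformly from $\{1,\ldots,M\}$ and
$\{1,\ldots,A\}$. The channel input is the codeword of $m$ at times
$\nu,\ldots,\nu+N-1$, and is $\star$ at all other times. The decoder does not
know $\nu$. It reads the outputs $Y_1,Y_2,\ldots$ up to a possibly randomized
stopping time $\tau\le A+N-1$, and guesses $m$ from
$Y_1^\tau=(Y_1,\ldots,Y_\tau)$. Let $\cE$ be the event that the guess is wrong,
and let
\[
\Delta\triangleq\ex(\tau-\nu)^+
\]
be the average reaction delay. We write $\pr_k$ and $\ex_k$ for probability and
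expectation given $\nu=k$, and $\pr_\star$ for probability when all outputs are
i.i.d.\ noise.

\begin{defs}[$(R,\alpha)$ coding scheme]
A sequence of codes and decoders indexed by $N$ achieves rate $R$ at
asynchronism exponent $\alpha$ if $\pr(\cE)\to0$ and
\[
\liminf_{N\to\infty}\frac{\ln M}{\Delta}\ge R,\qquad
\liminf_{N\to\infty}\frac{\ln A}{N}\ge\alpha .
\]
\end{defs}

The following benchmark is quoted for comparison. Our proof of the bound does
not use it.

\begin{thm}[\cite{TCW2}]\label{ach}
Let an input distribution $P$ induce the output distribution
$(PQ)_{\mathcal{Y}}$ and the mutual information $I(PQ)$. Then some scheme
achieves rate $I(PQ)$ at any exponent $\alpha\ge0$ with
\[
\alpha<\min_V\max\{D(V\|(PQ)_{\mathcal{Y}}),D(V\|Q_\star)\},
\]
where $V$ ranges over distributions on $\mathcal{Y}$.
\end{thm}

So rate $C$ is compatible with a positive exponent whenever $Q_\star$ is not the
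capacity-achieving output distribution. Chandar, Tchamkerten, and Wornell
\cite{CTW} set against this an upper bound for training-based schemes, which is
Theorem~\ref{main} below. Their sketch fixes the type of the preamble,
conditions on a conditional type of its output, and changes measure. It leaves
out a union bound estimate, the case of preamble types that vary with $N$, and
the bound on the preamble length.

Their later paper \cite{TCW3} also uses the method of types. Its Theorem~3 is a
converse for arbitrary schemes that involves the same min-max expression, and
its Theorem~6 gives upper and lower bounds for training.\footnote{As we recall
it, the latter upper bound drops Condition iii below and has the larger
constant $-\ln\min_yQ_\star(y)$. We neither use nor reprove it.} Wang
\emph{et al.} \cite{WCCW} study training through miss and false-alarm exponents
in a slotted model.

The contribution here is a simpler proof of the theorem of \cite{CTW}. For each
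starting time, we regard the stopping rule as a test between the preamble and
noise. We then add up the error probabilities of all these tests. The false
alarms total at most $N$, and the misses total $O(\Delta)$.

The other ingredients have earlier sources. Inequalities \eqref{early} and
\eqref{miss} follow the sketch in \cite{CTW}. The testing inequality
\eqref{test} is classical, and locating time windows with few false alarms is a
familiar device in change detection \cite{Lai}. Estimate \eqref{b} is the
converse part of Chernoff's theorem \cite{Che,SGB}. Blanking the outputs after
$\tau$ is standard in variable-length converses \cite{PPV}. We prove all of
these below, assuming only basic tools such as the inequalities of Fano and
Jensen.

\section{Training-Based Schemes}

A training-based decoder searches for a fixed preamble with a sliding window. It
stops when the codeword that this preamble would announce has ended.

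\begin{defs}[\cite{CTW}]\label{training}
A coding scheme is training-based if there are $\eta\in[0,1]$ and
$\varepsilon>0$ such that, for every $N$ and with
$L\triangleq\lfloor\eta N\rfloor$,
\begin{itemize}
\item[i.] all codewords begin with the same string $s_1\ldots s_L$;
\item[ii.] $\tau=\min\{n\ge1:S_n=1\}$, where $S_n\in\{0,1\}$ is a function of
the window $Y_{n-N+1}^{n-N+L}$ and of a private coin $U_n$;
\item[iii.] for all $k\le A/2$,
\[
\pr_k(\tau\ge k+2N-1)\ge\varepsilon\,\pr_k(\tau\ge k+N).
\]
\end{itemize}
\end{defs}

In Condition ii, indices below $1$ are omitted from the window, and the coins
$U=(U_n)$ are independent of one another and of the message, the starting time,
and the channel. This is the form in which the proof in \cite{CTW} uses the
condition, except that we also allow coins. The definition there is worded as a
conditional independence, and we cover that wording too, after the proof.
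Condition iii limits the extent to which the information symbols can rescue a
missed preamble. It is imposed for all $k$ in \cite{CTW}, but $k\le A/2$ is
enough.

Define
\[
\gamma\triangleq\max_P\min_W\max\{D(W\|Q|P),D(W\|Q_\star|P)\}.
\]
Here $P$ is an input distribution, $W$ is a channel from $\mathcal{X}$ to
$\mathcal{Y}$, and the two divergences are the $P$-averages of
$D(W(\cdot|x)\|Q(\cdot|x))$ and $D(W(\cdot|x)\|Q_\star)$.

\begin{thm}[{\cite[Theorem 2]{CTW}}]\label{main}
If a training-based scheme achieves rate $R\in(0,C]$ at asynchronism exponent
$\alpha$, then
\[
\alpha\le\left(1-\frac RC\right)\gamma ,
\]
with the convention $0\cdot\infty=0$.
\end{thm}

\begin{cor}\label{cor}
Suppose that the support of every $Q(\cdot|x)$ meets that of $Q_\star$. Then the
best exponent of training-based schemes tends to $0$ as $R\to C$. If, in
addition, $Q_\star$ is not the capacity-achieving output distribution, these
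schemes are suboptimal at all rates close enough to $C$.
\end{cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Placing $W(\cdot|x)$ on a point common to the two supports shows that
$\gamma<\infty$. Now compare Theorems~\ref{ach} and~\ref{main}.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{main}}

We may assume $\alpha>0$, so that $A\to\infty$. For $y\in\mathcal{Y}^L$, let
\[
q_1(y)\triangleq\prod_{i=1}^LQ(y_i|s_i),\qquad
q_2(y)\triangleq\prod_{i=1}^LQ_\star(y_i)
\]
be the output distributions of the preamble and of noise. Their overlap is
$\rho\triangleq\sum_y\min\{q_1(y),q_2(y)\}$, with $\rho=1$ if $L=0$. Comparing
term by term, every set $B\subseteq\mathcal{Y}^L$ satisfies
\begin{equation}\label{test}
q_1(B)+q_2(B^c)\ge\rho .
\end{equation}
We prove three claims:
\begin{align}
&A\rho=O(N+\Delta),\label{a}\\
&\ln(1/\rho)\le\gamma L+O(\sqrt L)\quad\text{if }\gamma<\infty,\label{b}\\
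&\Delta=O(N)\quad\text{and}\quad\eta\le1-R/C.\label{c}
\end{align}
They give $\ln A\le\ln(1/\rho)+O(\ln N)$, and hence
$\alpha\le\eta\gamma\le(1-R/C)\gamma$. This includes the case $\gamma=\infty$,
since $\alpha\le\eta\gamma$ is then trivial for $\eta>0$ and follows from
$\rho=1$ for $\eta=0$.

\medskip
\noindent\emph{Proof of \eqref{a}.}
Let $K\triangleq\lfloor A/4\rfloor$ and
$\delta\triangleq\pr_\star(\tau\le3K)$. With probability at least $1/4$ we have
$\nu>3K$. In that case the decoder stops by time $3K$ with probability $\delta$,
having seen only noise, and its guess is then wrong with probability
$1-1/M\ge1/2$. Therefore
\begin{equation}\label{early}
\delta\le8\,\pr(\cE)\to0 .
\end{equation}
For $K<k\le2K$, let $\mu_k\triangleq\pr_k(\tau\ge k+N)$ be the probability of
missing the preamble. We bound the sum of the $\mu_k$ over this range from both
sides.

For the lower bound, condition on $(Y_1^{k-1},U)$. This pair has the same law
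under $\pr_k$ and $\pr_\star$, is independent of $Y_k^{k+L-1}$ under both, and
determines whether $\tau\ge k$. The windows of $S_1,\ldots,S_{k+N-1}$ end by
time $k+L-1$. So, once the pair is fixed, the event $\{\tau\ge k+N\}$ has the
form $\{Y_k^{k+L-1}\in B\}$. Applying \eqref{test} on $\{\tau\ge k\}$ and
averaging gives
\begin{align*}
\mu_k+\pr_\star(k\le\tau<k+N)&\ge\rho\,\pr_\star(\tau\ge k)\\
&\ge\rho(1-\delta).
\end{align*}
Any value of $\tau$ lies in at most $N$ of the intervals $[k,k+N)$, so
\begin{equation}\label{lower}
\sum_k\mu_k\ge K\rho(1-\delta)-N .
\end{equation}

For the upper bound, let $F_k$ be the event that $S_n=1$ for some $n$ with
$k+2N-1\le n\le3K$. Under $\pr_k$, the windows of these $S_n$ start after the
codeword has ended. Hence $F_k$ is independent of $\{\tau\ge k+N\}$, and
$\pr_k(F_k)=\pr_\star(F_k)\le\delta$. If $\tau\ge k+2N-1$, then either
$\tau>3K$, or both $F_k$ and $\{\tau\ge k+N\}$ occur. By Condition iii and
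Markov's inequality,
\begin{equation}\label{miss}
(\varepsilon-\delta)\mu_k\le\pr_k(\tau>3K)\le\frac{\ex_k(\tau-k)^+}{K}.
\end{equation}
Summing over $k$,
\begin{equation}\label{upper}
(\varepsilon-\delta)\sum_k\mu_k\le\frac{A\Delta}{K}.
\end{equation}
Since $\delta\to0$ and $A/K\to4$, inequalities \eqref{lower} and \eqref{upper}
give \eqref{a}.

\medskip
\noindent\emph{Proof of \eqref{b}.}
Taking $P$ to be the point mass at $x$ in the definition of $\gamma$, we get a
distribution $W_x$ with
\[
D(W_x\|Q(\cdot|x))\le\gamma,\qquad D(W_x\|Q_\star)\le\gamma .
\]
Draw $V$ from $w\triangleq W_{s_1}\times\cdots\times W_{s_L}$, and put
$\Lambda_j\triangleq\ln\bigl(w(V)/q_j(V)\bigr)$ for $j=1,2$. Each $\Lambda_j$ is
a sum of $L$ independent terms that have mean at most $\gamma$ and are bounded
by a constant depending only on the channel. Thus $\ex\Lambda_j\le\gamma L$ and
$\operatorname{Var}\Lambda_j=O(L)$. Since
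$\rho\ge\ex\,e^{-\max\{\Lambda_1,\Lambda_2\}}$, Jensen's inequality yields
\begin{align*}
\ln(1/\rho)&\le\ex\max\{\Lambda_1,\Lambda_2\}\\
&\le\gamma L+\sum_{j=1}^2\ex|\Lambda_j-\ex\Lambda_j|
\le\gamma L+O(\sqrt L).
\end{align*}

\medskip
\noindent\emph{Proof of \eqref{c}.}
The decoder may stop before the codeword ends, so we count only the symbols that
it reads. Let $Z_t$ be $Y_t$ for $t\le\tau$ and a blank for $t>\tau$. The guess
is a function of $(Z,U)$, where $Z=Z_1^{A+N-1}$. As $\pr(\cE)\to0$ and $M\ge2$,
Fano's inequality and the chain rule give
\begin{align*}
(1-o(1))\ln M&\le I(m;Z|U,\nu)\\
&=\sum_tI(m;Z_t|Z_1^{t-1},U,\nu).
\end{align*}
The conditioning in the $t$th term determines whether $\tau\ge t$. If $\tau<t$,
then $Z_t$ is blank and carries no information. Otherwise $Z_t$ is the output of
one channel use. It then carries at most $C$, and by Condition i it carries
nothing unless $L\le t-\nu\le N-1$. With $p_j\triangleq\pr(\tau-\nu\ge j)$, we
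obtain
\begin{equation}\label{fano}
(1-o(1))\ln M\le C\sum_{j=L}^{N-1}p_j .
\end{equation}
In particular $\ln M=O(N)$, and so $\Delta=O(N)$ because $R>0$.

If $\eta=0$, the second assertion of \eqref{c} is the hypothesis $R\le C$.
Otherwise $L\ge1$ for large $N$. The $p_j$ are nonincreasing and
$\sum_{j\ge1}p_j=\Delta$, so
\[
\sum_{j=L}^{N-1}p_j\le\frac{N-L}{N-1}\sum_{j=1}^{N-1}p_j
\le\frac{N-L}{N-1}\,\Delta .
\]
Dividing \eqref{fano} by $\Delta$ and letting $N\to\infty$ gives
$R\le(1-\eta)C$.
\hfill\IEEEQEDclosed

\medskip
\noindent\emph{Remark (the wording of Condition ii).}
Read word for word, the condition in \cite{CTW} says that $\pr(\tau=n|Y_1^n)$ is
a function $f_n$ of the window $Y_{n-N+1}^{n-N+L}$. The theorem holds under this
reading as well. Realize $\tau$ as the first $n$ with $f_1+\cdots+f_n\ge U$, for
a single uniform coin $U$. The event $\{\tau\le n\}$ is still determined by $U$
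and $Y_1^{n-N+L}$, so only \eqref{upper} needs a new argument. For
$n\ge k+2N-1$ the window is noise under both $\pr_k$ and $\pr_{k-K}$, and hence
$\pr_k(\tau=n)=\pr_{k-K}(\tau=n)$. Condition iii then gives
\[
\varepsilon\mu_k\le\pr_{k-K}(\tau\ge k+2N-1)
\le\frac{\ex_{k-K}(\tau-\nu)^+}{K},
\]
and summing over $K<k\le2K$ yields \eqref{upper}.

\section*{Concluding Remarks}

The bound of \cite{CTW} comes from a count of errors. Each of about $A/4$
starting times forces a miss or a false alarm with probability at least about
$\rho$, while a reliable scheme of positive rate can afford a total of only
$O(N)$.

The composition of the preamble never enters the argument. Indeed, the proof of
\eqref{b} uses only point masses $P$. Choosing $W(\cdot|x)$ optimally for each
$x$ shows that no other $P$ does better, so
\[
\gamma=\max_x\min_V\max\{D(V\|Q(\cdot|x)),D(V\|Q_\star)\},
\]
with $V$ ranging over distributions on $\mathcal{Y}$. This is the largest
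Chernoff information between the output of a single input symbol and noise.

\end{document}
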